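\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb R}\def\B{\mathbb B}\def\O{\mathcal O}\def\CC{\mathcal{CC}}
\def\la{\langle}\def\ra{\rangle}\def\ve{\varepsilon}\def\lm{\lambda}\def\th{\theta}\def\ph{\varphi}
\def\h{\hfill$\triangle$\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\begin{document}
\begin{center}
{\bf CONTINUOUS QUASI-CONTRACTIVE EVOLUTIONS ON SOLID CONVEX SETS IN $\R^n$ ARE ONE-SIDED LIPSCHITZIAN SWEEPING PROCESSES UP TO A CHANGE OF FRAME AND TIME}
\end{center}
\begin{center}
Claude\\
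Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We describe all compact-valued evolution systems in Euclidean space $\R^n$ that are continuous in time, act on continuously moving closed convex sets with nonempty interior, and have Lipschitz constants at most $e^{\lm(t)-\lm(s)}$ in the Hausdorff metric for some continuous function $\lm$. Nothing beyond continuity is assumed in time, so the trajectories may all have infinite length. We prove that this roughness is always carried by a single path of similarities. In the corresponding moving frame, and after a reparametrization of time, the system is exactly a Moreau sweeping process perturbed by a relaxed one-sided Lipschitzian mapping. The perturbation may be discontinuous, and unbounded near the boundary. Conversely, every such process defines a system of this type. The frame is unique up to bounded variation, and together with the time scale it determines the perturbation at almost every time. An implicit Euler scheme, with a time-averaged right-hand side and inner approximations of the moving set, recovers all trajectories with an explicit uniform error bound. It also yields convergence of discrete optimal solutions for costs that are continuous in the uniform norm.}

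\section{Introduction and Problem Formulation}

Two classes of non-Lipschitzian dynamics have been treated with particular success by discrete approximations. The first consists of differential inclusions
\begin{equation}\label{di}
\dot x(t)\in F(x(t),t)
\end{equation}
that satisfy the {\em relaxed one-sided Lipschitz} (ROSL) condition of Donchev \cite{d91}. The second is Moreau's {\em sweeping process} \cite{mor}
\begin{equation}\label{sw}
-\dot x(t)\in N(x(t);C(t)),
\end{equation}
driven by the normal cone to a moving convex set. Mordukhovich and Tian \cite{mt} developed implicit Euler approximations of Bolza problems for the first class. They observed that their boundedness assumption on the velocities excludes the second. Yet the two classes share the stability property on which such approximations rest: their reachable sets depend on the initial state with a Lipschitz constant of the form $e^{l(t-s)}$. This paper determines {\em all} continuous control systems on solid convex domains that have this property, and shows that an implicit Euler scheme approximates each of them in suitable coordinates.

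To formulate the problem, fix $T>0$ and a moving set with the following property.
\begin{enumerate}
\item[\bf(H1)] Each $C(t)\subset\R^n$, $t\in[0,T]$, is closed and convex with nonempty interior, and $t\mapsto\dist(x,C(t))$ is continuous for every $x\in\R^n$.
\end{enumerate}
The choice $C(t)\equiv\R^n$ is allowed. Put $\O:=\{(t,x)\,|\;t\in[0,T],\ x\in\inte C(t)\}$, and let $\lm\colon[0,T]\to\R$ be continuous. An {\em evolution of rate} $\lm$ on $C$ is a family of nonempty compact sets $U(t,s)x\subset C(t)$, given for $0\le s\le t\le T$ and $x\in C(s)$, such that
\begin{enumerate}
\item[\bf(E1)] $U(s,s)x=\{x\}$, and $U(t,s)x=\bigcup_{y\in U(\tau,s)x}U(t,\tau)y$ whenever $s\le\tau\le t$;
\item[\bf(E2)] $d_H(U(t,s)x,U(t,s)y)\le e^{\lm(t)-\lm(s)}|x-y|$, where $d_H$ is the Hausdorff metric;
\item[\bf(E3)] for every $(t_0,z)\in\O$ we have $d_H(U(t,s)z,\{z\})\to0$ as $s,t\to t_0$ with $s\le t$.
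\end{enumerate}
A {\em motion} of $U$ is a function $x(\cdot)$ on a closed subinterval of $[0,T]$ with $x(s)\in C(s)$ and $x(t)\in U(t,s)x(s)$ for all $s\le t$ in this interval. Axioms (E1) and (E3) are those of a general control system in the spirit of Roxin \cite{rox}. Axiom (E2) is the stability property.

Such a system need not come from any differential inclusion. Call a {\em frame of rate} $\lm$ any continuous path of similarities
\begin{equation}\label{frame}
g_t(y)=b(t)+e^{\lm(t)}Q(t)y,\qquad b(t)\in\R^n,\quad Q(t)\in SO(n).
\end{equation}
Then $U(t,s)=g_t\circ g_s^{-1}$ is an evolution on $\R^n$, and its motions can be nowhere differentiable. Our main result, Theorem~\ref{main}, says that this obstruction is the only one.

\begin{quote}
{\em Under {\rm(H1)}, a family $U$ satisfies {\rm(E1)--(E3)} if and only if, after a change of variables $x=g_t(y)$ of the form {\rm(\ref{frame})} and a reparametrization of time, it is the reachable map of a process
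$$
dy\in F(y,t)\,dt-N(y;\widetilde C(t)).
$$
Here $\widetilde C$ is the transformed moving set, and $F$ is measurable in $t$, upper semicontinuous and ROSL with constant zero in $y$, and locally bounded in the interior of $\widetilde C$. The motions correspond exactly to the continuous solutions of bounded variation.}
\end{quote}

Thus (\ref{di}), (\ref{sw}), and rigid motions with dilation are the only building blocks of these systems. The roughness of all motions is concentrated in finitely many scalar signals, common to the whole system. The ROSL condition and the normal direction of the reflection are both consequences of the axioms.

The closest earlier results are of two kinds. On the {\em converse} side, K\=omura \cite{kom} and Crandall and Pazy \cite{cp69} identified single-valued contraction semigroups on convex subsets of Hilbert spaces with maximal monotone operators. Their arguments use invariance under time shifts, and the example above shows that the conclusion fails without it. The time-dependent theory of \cite{cp72} starts from given operators, and Wolenski's exponential formula \cite{wol} starts from a given Lipschitzian inclusion. We know of no earlier representation theorem for evolutions that are only continuous in time, even for single-valued ones with $C(t)\equiv\R^n$.

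On the {\em direct} side, (E2) was proved for ROSL inclusions by Donchev and Farkhi \cite{df}, and the implicit Euler scheme for them was analyzed by Beyn and Rieger \cite{br}. It is classical that interior points give solutions of bounded variation under merely continuous driving; see \cite{tan,mm} for reflection and sweeping and \cite{cep} for maximal monotone operators. Recently Jourani, Narv\'aez and Vilches \cite{jnv} proved a Filippov theorem for sweeping processes with one-sided Lipschitzian perturbations. They allow Hilbert spaces, prox-regular sets and memory, and assume Lipschitz motion of the set and linear growth. Cao and Saoud \cite{cs} studied catching-up schemes for maximal monotone operators with a fixed domain. Our direct theorem has to cover a merely continuous moving set together with a perturbation that is unbounded near its boundary, since both occur in the representation.

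Section~2 collects the background material. Section~3 contains the central argument. We bound the total branching of an evolution along an interior motion, and deduce that one frame makes every motion rectifiable and that one time scale bounds the interior speeds locally. Section~4 constructs the generator and identifies the motions. Section~5 proves the direct theorem by the implicit Euler scheme. Section~6 gives the characterization, the error estimate and the application to optimization, with examples on the role of the assumptions. Section~7 indicates what remains open.

\section{Basic Definitions and Preliminaries}

We write $\B$ for the closed Euclidean unit ball, $B(z,\rho):=z+\rho\B$, and $\CC(\R^n)$ for the family of nonempty convex compact sets. The support function of $A$ is $\sigma(A,p):=\sup_{v\in A}\la v,p\ra$, and $N(x;D)$ is the normal cone of convex analysis. The abbreviations usc and BV stand for ``upper semicontinuous'' and ``of bounded variation''. Standard facts on measurable multifunctions are used as in \cite[Chapter~14]{rw}.

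Separation gives the following cancellation rule for closed convex $D$ and $\ve\le\rho$:
\begin{equation}\label{canc}
B(z,\rho)\subset D+\ve\B\quad\Longrightarrow\quad B(z,\rho-\ve)\subset D.
\end{equation}
Under (H1) the function $\dist(x,C(t))$ is jointly continuous. Hence the graph of $C$ is closed, and $\O$ is open in $[0,T]\times\R^n$ by (\ref{canc}). A partition of unity provides a Lipschitz path $c(\cdot)$, with constant $L$, and a number $r>0$ such that
\begin{equation}\label{center}
B(c(t),3r)\subset C(t)\quad\mbox{for all }t\in[0,T].
\end{equation}

The first lemma is a version of standard facts on general control systems \cite{rox}.

\begin{Lemma}[continuity and existence of motions]\label{mot}
Let $U$ be an evolution. Then $(t,s,x)\mapsto U(t,s)x$ is continuous in the metric $d_H$. The motions that start in a bounded set are uniformly bounded and equicontinuous. For every $y\in U(t,s)x$ there is a motion on $[s,T]$ with the values $x$ at $s$ and $y$ at $t$.
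\end{Lemma}
{\bf Proof.} Let $s_k\le t_k$ tend to $t_0$, and let $x_k\in C(s_k)$ tend to $x$. For each $z\in\inte C(t_0)$, axioms (E2) and (E3) give $\limsup d_H(U(t_k,s_k)x_k,\{x\})\le2|x-z|$. Letting $z\to x$ and using compactness, we get for each $\rho$
$$
\omega_\rho(h):=\sup\big\{|y-x|\;\big|\;y\in U(t,s)x,\ |x|\le\rho,\ t-s\le h\big\}\to0\quad\mbox{as }h\downarrow0.
$$
After multiplying the state by $e^{-\lm(t)}$ we may assume that $\lm=0$. Comparison with the point $c(s)$ shows that $|y|\le|x|+2\max|c|+1$ for $y\in U(t,s)x$, provided that $t-s$ is below a threshold independent of $x$. Finitely many such steps give the uniform bound, and equicontinuity follows. For $s\le s'\le t\le t'$, bounded data and large $\rho$, the axioms give
$$
d_H\big(U(t',s)x,U(t,s')x'\big)\le|x-x'|+\omega_\rho(s'-s)+\omega_\rho(t'-t),
$$
which yields the continuity. To join $x$ to $y$, use (E1) to choose values successively at the dyadic points of $[s,t]$. The resulting function is uniformly continuous, and its extension is a motion by the continuity of $U$. It is continued to $[t,T]$ in the same way.\h

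\begin{Definition}[ROSL mappings]
A mapping $G\colon D\to\CC(\R^n)$ is {\sc ROSL} with constant $l$ if for all $x,y\in D$ and $v\in G(x)$ some $w\in G(y)$ satisfies $\la v-w,x-y\ra\le l|x-y|^2$.
\end{Definition}
From now on ``ROSL'' means ``ROSL with constant $0$'', which is equivalent to
\begin{equation}\label{rosl}
\sigma(G(x),x-y)\le\sigma(G(y),x-y)\quad\mbox{for all }x,y\in D.
\end{equation}
Other constants are absorbed by the frame: if $G$ has constant $l$, then the substitution $x=e^{lt}y$ produces the right-hand side $e^{-lt}G(e^{lt}y)-ly$, which has constant $0$.

As in \cite{br}, implicit steps are solved by a fixed-point argument.

\begin{Lemma}[solvability of a constrained step]\label{kak}
Let $D\in\CC(\R^n)$, let $\Gamma\colon D\to\CC(\R^n)$ be usc, and let $a\in\R^n$. Then there are $y\in D$, $w\in\Gamma(y)$ and $\zeta\in N(y;D)$ with $y=a+w-\zeta$.
\end{Lemma}
{\bf Proof.} Let $\Pi_D$ be the projection onto $D$. Apply Kakutani's theorem to the mapping $(y,w)\mapsto\{\Pi_D(a+w)\}\times\Gamma(y)$ on $D\times{\rm co}\,\Gamma(D)$.\h

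The next lemma is an ROSL counterpart of the representation of a maximal monotone mapping by its interior values \cite[Theorem~12.67]{rw}. Let $D$ be closed and convex with nonempty interior. For $G\colon\inte D\to\CC(\R^n)$ and $x\in D$ define
\begin{equation}\label{sharp}
G^\sharp(x):=\big\{v\in\R^n\;\big|\;\la v,x-y\ra\le\sigma(G(y),x-y)\ \mbox{ for all }y\in\inte D\big\}.
\end{equation}

\begin{Lemma}[envelope of an ROSL mapping]\label{env}
Let $G$ be locally bounded and ROSL on $\inte D$, and let $F$ be the restriction of $G^\sharp$ to $\inte D$. Then:

{\bf(i)} The set {\rm(\ref{sharp})} does not change if $y$ runs only over a dense subset of $\inte D$.

{\bf(ii)} $F$ is usc and ROSL with values in $\CC(\R^n)$, it has the same local bounds as $G$, and $F^\sharp=G^\sharp$ on $D$. If $G$ is usc, then $F=G$.

{\bf(iii)} Extend $F$ to the boundary of $D$ by $F(x):=\Limsup_{y\to x,\,y\in\inte D}F(y)$, the set of finite cluster points, which may be empty. Then $G^\sharp(x)=F(x)-N(x;D)$ for all $x\in D$.
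\end{Lemma}
{\bf Proof.} (i) Let $v$ satisfy the inequalities on a dense set. Given $y\in\inte D$, choose $y_k$ in this set converging to the interior point $(x+y)/2$. Both $x-y_k$ and $y_k-y$ tend to $(x-y)/2$. Local boundedness and (\ref{rosl}) give
$$
\la v,x-y_k\ra\le\sigma(G(y_k),y_k-y)+o(1)\le\sigma(G(y),y_k-y)+o(1),
$$
and we pass to the limit.

(ii) The mapping $F$ has closed graph and convex values, and it contains $G$ by (\ref{rosl}). This inclusion and (\ref{sharp}) show that $F$ is ROSL and that $G^\sharp\subset F^\sharp$. Taking $y=x-\rho p$ in (\ref{sharp}) yields $\sigma(F(x),p)\le\sigma(G(x-\rho p),p)$ for small $\rho>0$. This gives the local bounds, hence upper semicontinuity, and it gives $F=G$ when $G$ is usc. If $v\in F^\sharp(x)$, $y\in\inte D$ and $m:=(x+y)/2$, then
$$
\la v,x-m\ra\le\sigma(F(m),m-y)\le\sigma(G(y),m-y).
$$
Thus $v\in G^\sharp(x)$.

(iii) The inclusion ``$\supset$'' follows by passing to the limit in (\ref{sharp}). Conversely, let $v\in G^\sharp(x)=F^\sharp(x)$. Fix a ball $B(z,\rho)\subset\inte D$ and $R>|z-x|+\rho$. For $0<\th\le1/2$ consider the compact set $D_\th:=(1-\th)(D\cap B(x,R))+\th z\subset\inte D$. The mapping
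$$
\Gamma(y):=\{w\in F(y)\,|\;\la w-v,y-x\ra\le0\}
$$
is usc on $D_\th$ with values in $\CC(\R^n)$. Lemma~\ref{kak} with $a=x-v$ gives $y\in D_\th$, $w\in\Gamma(y)$ and $\zeta\in N(y;D_\th)$ such that $y-x=w-v-\zeta$. Since $B(z,\rho/2)\subset D_\th$, we have
$$
\tfrac\rho2|\zeta|\le\la\zeta,y-z\ra\le\sigma(F(z),y-z)-\la v+y-x,y-z\ra.
$$
So $\zeta$ and $w$ are bounded independently of $\th$. Furthermore,
$$
|y-x|^2\le\la\zeta,x-y\ra\le|\zeta|\dist(x,D_\th)\le\th|\zeta||x-z|.
$$
Along a sequence $\th\downarrow0$ we obtain $y\to x$, $w\to\bar w\in F(x)$ and $\zeta\to\bar\zeta\in N(x;D)$, with $v=\bar w-\bar\zeta$.\h

We impose the following assumptions on the perturbations of the sweeping process.
\begin{enumerate}
\item[\bf(H2)] The sets $F(x,t)\in\CC(\R^n)$ are defined for $(t,x)\in\O$. The mapping $F$ is measurable in $t$ and bounded on compact subsets of $\O$.
\item[\bf(H3)] For each $t$ the mapping $F(\cdot,t)$ is usc and ROSL on $\inte C(t)$.
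\end{enumerate}
No growth condition is imposed at infinity or near the boundary of $C(t)$. On that boundary, $F(\cdot,t)$ is always defined as in Lemma~\ref{env}(iii).

\begin{Definition}[solutions]\label{sol}
Let $x(\cdot)$ be continuous and BV with $x(t)\in C(t)$, and let $dx=\dot x\,dt+d^sx$ be its Lebesgue decomposition. We call $x(\cdot)$ a {\sc solution} of
\begin{equation}\label{sp}
dx\in F(x,t)\,dt-N(x;C(t))
\end{equation}
if $\dot x(t)\in F(x(t),t)-N(x(t);C(t))$ for a.e.\ $t$, and the density of $-d^sx$ with respect to $|d^sx|$ belongs to $N(x(t);C(t))$ for $|d^sx|$-a.e.\ $t$.
\end{Definition}

Put $d\nu:=dt+|dx|$ and write $dx=v\,d\nu$ and $dt=\kappa\,d\nu$, so that $|v|\le1$ and $0\le\kappa\le1$. By Lemma~\ref{env}, the two inclusions in Definition~\ref{sol} hold if and only if for $\nu$-a.e.\ $t$
\begin{equation}\label{point}
\la v(t),x(t)-y\ra\le\kappa(t)\,\sigma(F(y,t),x(t)-y)\quad\mbox{for all }y\in\inte C(t),
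\end{equation}
and it suffices to check (\ref{point}) for rational $y$. This leads to a description in the manner of B\'enilan's integral solutions \cite{ben}.

\begin{Lemma}[integral form]\label{int}
Assume {\rm(H1)--(H3)}. A continuous function with $x(t)\in C(t)$ solves {\rm(\ref{sp})} if and only if
\begin{equation}\label{star}
\tfrac12|x(t)-z|^2-\tfrac12|x(s)-z|^2\le\int_s^t\sigma(F(z,\tau),x(\tau)-z)\,d\tau
\end{equation}
whenever $[s,t]\times\{z\}\subset\O$. In particular, uniform limits of solutions are solutions. If also $F(z,\tau)\subset M\B$ on $[s,t]$, then every solution satisfies
\begin{equation}\label{dz}
|x(t)-z|\le|x(s)-z|+M(t-s).
\end{equation}
\end{Lemma}
{\bf Proof.} Integration of (\ref{point}) gives (\ref{star}). Conversely, assume (\ref{star}). On a short interval choose affinely independent interior points $z_0,\ldots,z_n$. The functions $f_k:=|x(\cdot)-z_k|^2$ become nonincreasing after subtracting a linear function, so they are BV. Since $x$ is an affine function of the differences $f_k-f_0$, it is BV as well. For each rational $z$, (\ref{star}) is now an inequality between measures on the open set $\{t\,|\,(t,z)\in\O\}$. Comparing densities with respect to $\nu$ gives (\ref{point}) for rational $y$. Finally, (\ref{dz}) follows from (\ref{star}) by the Gronwall-type inequality \cite[Lemma~A.5]{bre}.\h

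\section{Rigidity of Continuous Evolutions}

Given a frame $g$ of rate $\lm$ and an increasing homeomorphism $\vartheta$ of $[0,T]$, define the {\em transformed system} by
\begin{equation}\label{trans}
\widetilde C(\vartheta(t)):=g_t^{-1}(C(t)),\qquad\widetilde U(\vartheta(t),\vartheta(s))y:=g_t^{-1}\big(U(t,s)g_s(y)\big).
\end{equation}
Then $\widetilde C$ satisfies (H1). By Lemma~\ref{mot}, $U$ is an evolution of rate $\lm$ if and only if $\widetilde U$ is an evolution of rate $0$.

Let $e_1,\ldots,e_n$ be the coordinate vectors, and put $e_{-k}:=-e_k$. We use an elementary observation twice. Let $\delta=R/(8\sqrt n)$. If $|a-Re_k|\le2\delta$, then $u:=a/|a|$ satisfies $|u-e_k|\le4\delta/R$. Therefore
\begin{equation}\label{cone}
\la e_k,d\ra\ge\frac{|d|}{\sqrt n}\quad\Longrightarrow\quad|a+d|\ge\la u,a+d\ra\ge|a|+\frac{|d|}{2\sqrt n}.
\end{equation}
For every $d\in\R^n$ the premise of (\ref{cone}) holds with some $k\in\{\pm1,\ldots,\pm n\}$.

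The following lemma replaces invariance under time shifts. We surround a motion by $2n$ pursuers. Whenever the motion could have branched, one pursuer follows the unused branch and thereby comes closer to the actual one. The pursuers have only a finite distance to gain.

\begin{Lemma}[finite total branching]\label{branch}
Let $U$ be an evolution of rate $0$, and let $(t_0,z)\in\O$. Let $J=[s,t]$ be a sufficiently short interval containing $t_0$, and let $b(\cdot)$ be a motion on $J$ with $b(s)=z$. Then there is a nondecreasing function $\beta\colon J\to\R$ such that
\begin{equation}\label{beta}
|x'-b(\tau')|\le|x-b(\tau)|+\beta(\tau')-\beta(\tau)
\end{equation}
for all $\tau\le\tau'$ in $J$, all $x\in C(\tau)$ and all $x'\in U(\tau',\tau)x$.
\end{Lemma}
{\bf Proof.} Choose $R$ with $B(z,R)\subset\inte C(t_0)$, and put $\delta:=R/(8\sqrt n)$. Let $J$ be so short that $B(z,R)\subset C(s)$ and $U(\tau,s)a\subset B(a,\delta)$ for all $a\in B(z,R)$ and $\tau\in J$. Define
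$$
\rho(\tau,\tau'):=\max\big\{|y-b(\tau')|\;\big|\;y\in U(\tau',\tau)b(\tau)\big\}.
$$
We claim that for all $s=\tau_0<\cdots<\tau_m\le t$
\begin{equation}\label{total}
\sum_{i=0}^{m-1}\rho(\tau_i,\tau_{i+1})\le4n^{3/2}R.
\end{equation}
Write $b_i:=b(\tau_i)$ and $\rho_i:=\rho(\tau_i,\tau_{i+1})$. For $k=\pm1,\ldots,\pm n$ we construct points $a^k_0:=z+Re_k$ and $a^k_{i+1}\in U(\tau_{i+1},\tau_i)a^k_i$. By (E1), however they are chosen,
\begin{equation}\label{near}
|a^k_i-b_i-Re_k|\le2\delta.
\end{equation}
At step $i$ take $y\in U(\tau_{i+1},\tau_i)b_i$ with $|y-b_{i+1}|=\rho_i$. Put $d:=b_{i+1}-y$, and pick $k$ with $\la e_k,d\ra\ge|d|/\sqrt n$. By (E2) we can choose $a^k_{i+1}$ with $|a^k_{i+1}-y|\le|a^k_i-b_i|$. Then (\ref{near}) and (\ref{cone}), applied to $a=a^k_{i+1}-b_{i+1}$, give
$$
|a^k_{i+1}-b_{i+1}|+\frac{\rho_i}{2\sqrt n}\le|a^k_{i+1}-y|\le|a^k_i-b_i|.
$$
For every other index $j$, use (E2) to choose $a^j_{i+1}$ with $|a^j_{i+1}-b_{i+1}|\le|a^j_i-b_i|$. The nonnegative sum $\sum_j|a^j_i-b_i|$ starts at $2nR$ and drops by at least $\rho_i/(2\sqrt n)$ at step $i$. This proves (\ref{total}).

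Let $\beta(\tau)$ be the supremum of the sums in (\ref{total}) over the partitions of $[s,\tau]$. Appending one interval to a partition shows that $\rho(\tau,\tau')\le\beta(\tau')-\beta(\tau)$. By (E2), the point $x'$ in (\ref{beta}) lies within $|x-b(\tau)|$ of the set $U(\tau',\tau)b(\tau)$. This gives (\ref{beta}).\h

\begin{Theorem}[one frame rectifies all motions]\label{rigid}
Assume {\rm(H1)}, and let $U$ be an evolution of rate $\lm$. Then there is a frame $g$ of rate $\lm$ such that $t\mapsto g_t^{-1}(x(t))$ is BV for every motion $x(\cdot)$. If $\hat g$ is another such frame, then the path of isometries $\hat g_t^{-1}\circ g_t$ is BV.
\end{Theorem}
{\bf Proof.} After a dilation we may assume that $\lm=0$. Fix $t_0$ and affinely independent points $z_0,\ldots,z_n\in\inte C(t_0)$. Let $J=[s,t]$ be a short neighborhood of $t_0$ in $[0,T]$, and take motions $b_k$ on $J$ with $b_k(s)=z_k$. If $J$ is short enough, they stay affinely independent and satisfy Lemma~\ref{branch} with some functions $\beta_k$.

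For every motion $x(\cdot)$ on a subinterval of $J$, the function $|x-b_k|-\beta_k$ is nonincreasing. Hence $|x-b_k|$ is BV. In particular, the mutual distances of the $b_k$ are BV.

Let $A(\tau)$ be the matrix with columns $b_k(\tau)-b_0(\tau)$, $k=1,\ldots,n$. The Gram matrix $P:=A^TA$ is continuous and positive definite. It is BV, since its entries are linear combinations of squared mutual distances. Thus $P^{-1/2}$ is BV, and $Q:=AP^{-1/2}$ is continuous and orthogonal. For $g^J_\tau(y):=b_0(\tau)+Q(\tau)y$ we have
$$
(g^J_\tau)^{-1}(x(\tau))=P(\tau)^{-1/2}A(\tau)^T\big(x(\tau)-b_0(\tau)\big).
$$
The $k$th entry of $A^T(x-b_0)$ equals $\frac12\big(|x-b_0|^2+|b_k-b_0|^2-|x-b_k|^2\big)$. So every motion is BV in the coordinates $g^J$.

By compactness there is a partition $0=s_0<\cdots<s_N=T$ with each $[s_i,s_{i+1}]$ contained in an interval $J_i$ of this kind. Put $g_0:={\rm id}$ and
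$$
g_\tau:=g^{J_i}_\tau\circ(g^{J_i}_{s_i})^{-1}\circ g_{s_i}\quad\mbox{for }\tau\in[s_i,s_{i+1}].
$$
This path is continuous, hence orientation preserving, and all motions are BV in it.

Finally, on each $J_i$ the affine map $\hat g_\tau^{-1}\circ g_\tau$ sends the affinely independent BV paths $g_\tau^{-1}(b_k(\tau))$ to BV paths. Its coefficients are therefore BV.\h

\begin{Definition}[regular evolutions]
An evolution of rate $0$ is {\sc regular} if for every compact set $K\subset\O$ there are $M,h_0>0$ such that $U(t,s)x\subset B(x,M(t-s))$ whenever $(s,x)\in K$ and $t-s\le h_0$.
\end{Definition}

\begin{Theorem}[one time scale bounds interior speeds]\label{clock}
Assume {\rm(H1)}, let $U$ be an evolution, and let $g$ be a frame from Theorem~{\rm\ref{rigid}}. Then there is an increasing homeomorphism $\vartheta$ of $[0,T]$ for which the transformed evolution {\rm(\ref{trans})} is regular.
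\end{Theorem}
{\bf Proof.} We work in the frame $g$, so the rate is $0$ and all motions are BV. Fix $(t_0,z)\in\O$ and $R$ with $B(z,R)\subset\inte C(t_0)$, and put $\delta:=R/(8\sqrt n)$. On a short neighborhood $J=[s,t]$ of $t_0$ take motions $b_k$ with $b_k(s)=z+Re_k$ for $k=\pm1,\ldots,\pm n$. We may assume that they satisfy Lemma~\ref{branch} with functions $\beta_k$ and stay within $\delta$ of their initial points. We may also assume that the motions in $J$ starting in $B(z,\delta/2)$ stay in $B(z,\delta)$. Set
$$
\gamma(\tau):=2\sqrt n\sum_k\big(\beta_k(\tau)+\Var(b_k;[s,\tau])\big).
$$
Let $\tau\le\tau'$ lie in $J$, let $x\in B(z,\delta)$, and let $x'\in U(\tau',\tau)x$. Apply (\ref{cone}) with $d=x-x'$, a suitable $k$, and $a=b_k(\tau)-x$. Together with (\ref{beta}) this gives
$$
\frac{|x'-x|}{2\sqrt n}\le|b_k(\tau)-x'|-|b_k(\tau)-x|\le\beta_k(\tau')-\beta_k(\tau)+|b_k(\tau')-b_k(\tau)|.
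$$
Hence $|x'-x|\le\gamma(\tau')-\gamma(\tau)$.

The jumps of $\gamma$ can be discarded. Indeed, let $V$ be the variation function of a motion in $J$ that starts in $B(z,\delta/2)$. Then $V$ is continuous and $\gamma-V$ is nondecreasing. So the continuous part $\gamma^c-V$ of this function is nondecreasing too. By Lemma~\ref{mot} we conclude that
\begin{equation}\label{gc}
U(\tau',\tau)x\subset B\big(x,\gamma^c(\tau')-\gamma^c(\tau)\big)\quad\mbox{for }x\in B(z,\delta/2)\mbox{ and }\tau\le\tau'\mbox{ in }J.
\end{equation}

The relative interiors of countably many sets $J\times B(z,\delta/2)$ cover $\O$. Let $\gamma_1,\gamma_2,\ldots$ be the corresponding functions $\gamma^c$, extended by constants to $[0,T]$ and shifted to vanish at $0$. Define $\vartheta$ as the constant multiple of
$$
t+\sum_{i=1}^\infty2^{-i}\frac{\gamma_i(t)}{1+\gamma_i(T)}
$$
with $\vartheta(T)=T$. Every $\gamma_i\circ\vartheta^{-1}$ is Lipschitz continuous. Regularity now follows from (\ref{gc}) and a finite covering of $K$.\h

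\section{Representation of Regular Evolutions}

In this section (H1) holds and $U$ is a regular evolution. For $(t,x)\in\O$ with $t<T$ put
\begin{equation}\label{H}
H(x,p,t):=\limsup_{h\downarrow0}\frac1h\max_{x'\in U(t+h,t)x}\la x'-x,p\ra,
\end{equation}
and put $H:=0$ at $t=T$. This function is sublinear in $p$, and it is locally bounded by regularity. Thus it is the support function of a locally bounded mapping $G(x,t)\in\CC(\R^n)$. By Lemma~\ref{mot} the upper limit can be taken over rational $h$, so $H$ is measurable in $t$.

If $|x'-y'|\le|x-y|$, then $\la x'-x,x-y\ra\le\la y'-y,x-y\ra$. Hence (E2) implies that $G(\cdot,t)$ satisfies (\ref{rosl}). We call
\begin{equation}\label{gen}
F(x,t):=G(\cdot,t)^\sharp(x),\qquad(t,x)\in\O,
\end{equation}
the {\em generator} of $U$. It satisfies (H2) and (H3) by Lemma~\ref{env}. Here measurability follows from part (i) of that lemma, which represents $F(x,\cdot)$ as a countable intersection of measurable closed-valued mappings. By part (ii), a solution of (\ref{sp}) satisfies (\ref{point}) also with $H(y,x(t)-y,t)$ in place of $\sigma(F(y,t),x(t)-y)$.

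The generator records only interior behavior, whereas motions may run along the boundary. The next lemma bridges this gap. It is a form of extremal aiming \cite{ks} in which the steering is done at the midpoint between a reachable point and an interior target.

\begin{Lemma}[comparison with an interior path]\label{comp}
Let $a\in C(s)$ and $A(\tau):=U(\tau,s)a$. Let $z(\cdot)$ be a continuous BV path on $[s,t]$ with graph in $\O$. Let $\nu$ be a finite nonatomic measure with $d\tau=\kappa\,d\nu$ and $dz=z'\,d\nu$, where $\kappa\le1$ and $z'$ is bounded. Suppose that $\psi\in L^1(\nu)$ and that, for $\nu$-a.e.\ $\tau$ and all $q\in A(\tau)$,
\begin{equation}\label{psi}
\la z'(\tau),z(\tau)-q\ra-\kappa(\tau)H\Big(\frac{z(\tau)+q}2,\,z(\tau)-q,\,\tau\Big)\le\psi(\tau).
\end{equation}
Then $\frac12\dist^2(z(t),A(t))\le\frac12|z(s)-a|^2+\int_s^t\psi\,d\nu$.
\end{Lemma}
{\bf Proof.} The function $\ph(\tau):=\frac12\dist^2(z(\tau),A(\tau))$ is continuous. Fix $\tau<t$, write $z=z(\tau)$, let $q\in A(\tau)$ be nearest to $z$, and put $\xi:=(z+q)/2$. All the points $(\tau,\xi)$ arising in this way lie in one compact subset of $\O$.

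Let $\xi+\Delta\xi\in U(\tau+h,\tau)\xi$ and $\Delta z:=z(\tau+h)-z$. By (E2) some $q'\in U(\tau+h,\tau)q\subset A(\tau+h)$ satisfies $|q'-\xi-\Delta\xi|\le|q-\xi|=|z-\xi|$. Hence
$$
\ph(\tau+h)\le|z-\xi+\Delta z-\Delta\xi|^2+|z-\xi|^2.
$$
Since $\ph(\tau)=2|z-\xi|^2$, we get
\begin{equation}\label{incr}
\ph(\tau+h)-\ph(\tau)\le\la z-q,\Delta z-\Delta\xi\ra+|\Delta z-\Delta\xi|^2.
\end{equation}

Use $\ell:=\nu([s,\tau])$ as a new parameter. Both $\tau$ and $z$ are Lipschitz functions of $\ell$, with derivatives $\kappa$ and $z'$ almost everywhere. By regularity, $|\Delta\xi|\le Mh$ for small $h$. Thus (\ref{incr}) shows that $\ph-K\ell$ is nonincreasing for some constant $K$. Consequently $\ph$ is differentiable for a.e.\ $\ell$, and its increment is at most the integral of its derivative.

At a common point of differentiability, choose $h\downarrow0$ and $\Delta\xi$ that realize the upper limit $H(\xi,z-q,\tau)$ in (\ref{H}). Dividing (\ref{incr}) by the increment of $\ell$ shows that $d\ph/d\ell$ does not exceed the left-hand side of (\ref{psi}).\h

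\begin{Theorem}[regular evolutions are ROSL sweeping processes]\label{rep}
Assume {\rm(H1)}, and let $U$ be a regular evolution with generator $F$. Then the motions of $U$ are exactly the solutions of {\rm(\ref{sp})}.
\end{Theorem}
{\bf Proof.} Let $x(\cdot)$ be a motion, let $[s,t]\times\{z\}\subset\O$, and put $f(\tau):=\frac12|x(\tau)-z|^2$. By (E2) there is $z_h\in U(\tau+h,\tau)z$ with $|x(\tau+h)-z_h|\le|x(\tau)-z|$. Convexity of the squared norm gives
$$
f(\tau+h)-f(\tau)\le\la x(\tau+h)-z,\,z_h-z\ra.
$$
Since $|z_h-z|=O(h)$, the upper right Dini derivative of $f$ at every $\tau\in[s,t)$ is at most $H(z,x(\tau)-z,\tau)$. This quantity is bounded and does not exceed $\sigma(F(z,\tau),x(\tau)-z)$. Thus (\ref{star}) holds, and $x(\cdot)$ is a solution by Lemma~\ref{int}.

Conversely, let $x(\cdot)$ be a solution, with $\nu$, $v$ and $\kappa$ as in (\ref{point}). Fix $s<t$ and $\th\in(0,1)$. We apply Lemma~\ref{comp} with $a=x(s)$ and $z:=(1-\th)x+\th c$, where $c$ is taken from (\ref{center}). Let $M$ bound $G(c(\tau),\tau)$.

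Given $\tau$ and $q\in A(\tau)$, put $\xi:=(z+q)/2$, and choose $w\in G(\xi,\tau)$ that maximizes $\la w,x-\xi\ra$. For $\nu$-a.e.\ $\tau$ and every $q$, inequalities (\ref{point}) and (\ref{rosl}) give
$$
\kappa\la w,x-\xi\ra\ge\la v,x-\xi\ra,\qquad\la w,c-\xi\ra\ge-M|c-\xi|.
$$
Now $z-\xi=(1-\th)(x-\xi)+\th(c-\xi)$ and $z'=(1-\th)v+\th\kappa\dot c$. So the left-hand side of (\ref{psi}) is at most
\begin{align*}
2\la z'-\kappa w,z-\xi\ra&\le2(1-\th)\la v,z-x\ra+2\th L|z-\xi|+2\th M|c-\xi|\\
&\le2\th\big(|c-x|+L|z-\xi|+M|c-\xi|\big)\le K\th,
\end{align*}
where $K$ does not depend on $\th$, $\tau$ or $q$. Lemma~\ref{comp} yields $\dist^2(z(t),U(t,s)x(s))=O(\th)$. Letting $\th\downarrow0$, we obtain $x(t)\in U(t,s)x(s)$.\h

\section{Well-Posedness via Implicit Euler Scheme}

We now start from data that satisfy (H1)--(H3). An {\em $(R,\ve)$-grid} on $[s,T]$ consists of a partition $s=t_0<\cdots<t_m=T$ and sets $D_j\in\CC(\R^n)$ such that
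\begin{equation}\label{grid}
D_j\subset\inte C(\tau)\quad\mbox{and}\quad C(\tau)\cap R\B\subset D_j+\ve\B\quad\mbox{for all }\tau\in I_j:=[t_{j-1},t_j].
\end{equation}
Put $h_j:=t_j-t_{j-1}$ and $h:=\max h_j$. Given $R\ge\max|c|$ and $\ve>0$, every sufficiently fine partition carries such a grid. Indeed, by (H1), (\ref{canc}) and (\ref{center}) we can take
\begin{equation}\label{Dj}
D_j:=(1-\th)\big(C(t_j)\cap(R+1)\B\big)+\th c(t_j)
\end{equation}
with a small $\th>0$. The {\em implicit Euler scheme} for (\ref{sp}) is
\begin{equation}\label{ie}
y_j=y_{j-1}+\int_{I_j}w(\tau)\,d\tau-\zeta_j,\qquad y_j\in D_j,\quad\zeta_j\in N(y_j;D_j),
\end{equation}
where $w$ is measurable with $w(\tau)\in F(y_j,\tau)$ for a.e.\ $\tau\in I_j$, and $y_0=a\in C(s)$. We extend discrete trajectories piecewise linearly. If $F$ is autonomous and the constraint is inactive, then (\ref{ie}) is the scheme studied in \cite{br,mt}.

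Let $M$ bound $F$ on the compact set $\{(t,x)\,|\;|x-c(t)|\le2r\}\subset\O$. Fix $\rho>0$, consider initial points with $|a-c(s)|\le\rho$, and put
$$
R_0:=\max|c|+3r+\rho+(M+L)T.
$$
We call a grid {\em proper} if $R\ge R_0$, $\ve\le r$ and $Lh\le r$. The next lemma rests on the classical interior ball estimate; cf.\ \cite{tan,mm,cep}.

\begin{Lemma}[a priori bounds]\label{apr}
There is $V=V(\rho,r,M,L,T)$ with the following property. All solutions, and all discrete trajectories on proper grids, that start from the above initial points stay in $R_0\B$ and satisfy, respectively,
$$
\Var(x;[s,T])\le V\qquad\mbox{and}\qquad\int_s^T|w|\,d\tau+\sum_j|\zeta_j|\le V.
$$
\end{Lemma}
{\bf Proof.} For $z\in D_j$, (\ref{ie}) and (\ref{rosl}) give
\begin{equation}\label{dstar}
\tfrac12|y_j-z|^2-\tfrac12|y_{j-1}-z|^2\le\la y_j-y_{j-1},y_j-z\ra\le\int_{I_j}\sigma(F(z,\tau),y_j-z)\,d\tau.
\end{equation}
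If $F(z,\cdot)$ is bounded by $M'$ on $I_j$, the second inequality yields
\begin{equation}\label{ddz}
|y_j-z|\le|y_{j-1}-z|+M'h_j.
\end{equation}

Write $c_j:=c(t_j)$. By (\ref{canc}) we have $B(c_j,r)\subset D_j$, and $F$ is bounded by $M$ on this ball during $I_j$. Taking $z=c_j$ in (\ref{ddz}) gives $|y_j-c_j|\le\rho+(M+L)T$. The same bound for solutions follows from (\ref{dz}).

Next, $\la\zeta_j,y_j-c_j\ra\ge r|\zeta_j|$. Applying (\ref{rosl}) to $y_j$ and $c_j-rw/|w|$ gives
$$
\la w,y_j-c_j\ra+r|w|\le M(|y_j-c_j|+r).
$$
Consequently
$$
\tfrac12|y_j-c_j|^2-\tfrac12|y_{j-1}-c_j|^2+r\Big(\int_{I_j}|w|\,d\tau+|\zeta_j|\Big)\le Mh_j(|y_j-c_j|+r).
$$
Replacing $c_j$ by $c_{j-1}$ in the second term costs $O(h_j)$, so summation gives the discrete bound. For a solution, (\ref{point}) with $y=c-rv/|v|$ gives $\la v,x-c\ra+r|v|\le\kappa M(|x-c|+r)$. Integrating with respect to $\nu$ and using $\int\la v,x-c\ra\,d\nu=\big[\frac12|x-c|^2\big]_s^T+\int\la\dot c,x-c\ra\,d\tau$ completes the proof.\h

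To follow a given solution we intersect the velocity sets with half-spaces, as Donchev and Farkhi did in \cite{df}.

\begin{Lemma}[discrete tracking]\label{track}
On a proper grid the scheme {\rm(\ref{ie})} has a trajectory from every point $a\in C(s)$ with $|a-c(s)|\le\rho$. Let also $x(\cdot)$ be a solution on $[s,T]$ with $|x(s)-c(s)|\le\rho$, whose oscillation on each $I_j$ is at most $\omega$. Then the trajectory can be chosen so that
\begin{equation}\label{tr}
|y_j-x(t_j)|^2\le|a-x(s)|^2+4V(\omega+\ve)\quad\mbox{for all }j.
\end{equation}
\end{Lemma}
{\bf Proof.} For $y\in D_j$ let $\Gamma_j(y)$ be the set of integrals $\int_{I_j}w\,d\tau$ of measurable selections $w(\tau)\in F(y,\tau)$ such that
\begin{equation}\label{half}
\la w(\tau)-\dot x(\tau),\,y-x(\tau)\ra\le0\quad\mbox{for a.e. }\tau\in I_j.
\end{equation}
For the first assertion we omit (\ref{half}). The sets $\Gamma_j(y)$ are convex and uniformly bounded, and they are nonempty by (\ref{point}) and measurable selection. The graph of $\Gamma_j$ is closed by weak compactness of the selections, Mazur's theorem and the upper semicontinuity of $F(\cdot,\tau)$. Lemma~\ref{kak} therefore produces $y_1,\ldots,y_m$ successively.

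For $d_j:=y_j-x(t_j)$ we have
$$
\tfrac12|d_j|^2-\tfrac12|d_{j-1}|^2\le\la d_j-d_{j-1},d_j\ra=\int_{I_j}\la w-\dot x,d_j\ra\,d\tau-\int_{I_j}\la d_j,d^sx\ra-\la\zeta_j,d_j\ra.
$$
Replace $d_j$ by $y_j-x(\tau)$ in both integrals. The error is at most $\omega\big(\int_{I_j}|w|\,d\tau+\Var(x;I_j)\big)$. After this replacement the first term is nonpositive by (\ref{half}). The second is nonpositive because $y_j\in C(\tau)$ and $-d^sx$ has a normal direction. The last term is at most $|\zeta_j|\dist(x(t_j),D_j)\le\ve|\zeta_j|$. Summation and Lemma~\ref{apr} give (\ref{tr}).\h

\begin{Theorem}[well-posedness of ROSL sweeping processes]\label{dir}
Assume {\rm(H1)--(H3)}.

{\bf(i)} Inclusion {\rm(\ref{sp})} has a solution on $[s,T]$ from every $a\in C(s)$. Its reachable sets form a regular evolution, whose motions are exactly the solutions.

{\bf(ii)} If $F'$ also satisfies {\rm(H2)} and {\rm(H3)} and has the same solutions, then $F'(\cdot,t)=F(\cdot,t)$ for a.e.\ $t$.
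\end{Theorem}
{\bf Proof.} (i) We first establish equicontinuity. For $\th\in(0,1)$ the set
$$
K_\th:=\big\{(\tau,(1-\th)x+\th c(\tau))\;\big|\;x\in C(\tau)\cap R_0\B\big\}
$$
is compact in $\O$. So there are $h_\th,M_\th>0$ such that $(\tau',z)\in\O$ and $F(z,\tau')\subset M_\th\B$ whenever $(\tau,z)\in K_\th$ and $|\tau'-\tau|\le h_\th$. Applying (\ref{dz}) with $z=(1-\th)x(\tau)+\th c(\tau)$, we get for every solution from Lemma~\ref{apr}
\begin{equation}\label{equi}
|x(\tau')-x(\tau)|\le4\th R_0+M_\th(\tau'-\tau)\quad\mbox{if }0\le\tau'-\tau\le h_\th.
\end{equation}
Thus these solutions are equicontinuous. By Lemma~\ref{int}, the solutions from a given point form a compact set.

Take now a sequence of grids with $R\to\infty$, $\ve\to0$ and $h\to0$. By (\ref{canc}), for any compact $K\subset\O$ we eventually have $z\in D_j$ whenever $(\tau,z)\in K$ and $\tau\in I_j$. Hence (\ref{ddz}) gives (\ref{equi}) at the nodes of the discrete trajectories, for each $\th$ and all late terms of the sequence. A subsequence of these trajectories therefore converges uniformly. Its limit takes values in $C(t)$, and it satisfies (\ref{star}) by summation of (\ref{dstar}). This proves existence.

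Applying the same argument to the trajectories from (\ref{tr}), we find for every solution $x(\cdot)$ and every $a\in C(s)$ a solution $y(\cdot)$ from $a$ with $|y(t)-x(t)|\le|a-x(s)|$. This is (E2) with $\lm=0$. Concatenation gives (E1). Estimate (\ref{dz}) with $z=x(s)$ gives regularity, and hence (E3).

Every solution is a motion. Conversely, a motion agrees with some solution at the nodes of any given partition. By equicontinuity it is a uniform limit of solutions, so it is a solution.

(ii) Let $y$ and $z$ be rational points of $\inte C(t)$ with $t<T$, and put $p:=z-y$. Choose a measurable $w(\tau)\in F'(z,\tau)$ that maximizes $\la w(\tau),p\ra$ for $\tau$ near $t$. The right-hand side of
$$
\dot\xi\in\big\{u\in F'(\xi,\tau)\;\big|\;\la u-w(\tau),\xi-z\ra\le0\big\},\qquad\xi(t)=\tfrac12(y+z),
$$
is locally bounded, measurable in $\tau$ and usc in $\xi$, with values in $\CC(\R^n)$. Such inclusions have local solutions \cite[\S5]{dei}. On $[t,t+h]$ both $z-\xi$ and $\xi-y$ equal $p/2+O(h)$, so that
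$$
\la\dot\xi,p\ra\ge\sigma(F'(z,\tau),p)-O(h).
$$
Since $\xi$ also solves the inclusion with $F$, (\ref{point}) gives $\la\dot\xi,p\ra\le\sigma(F(y,\tau),p)+O(h)$. Average these inequalities over $[t,t+h]$ and let $h\downarrow0$ at Lebesgue points. For a.e.\ $t$ and all rational $y,z\in\inte C(t)$ we obtain
$$
\sigma(F'(z,t),z-y)\le\sigma(F(y,t),z-y).
$$
By Lemma~\ref{env}(i),(ii), this means that $F'(z,t)\subset F(z,t)$ for rational $z$. By symmetry the two mappings agree at rational points, and the same lemma shows that they agree everywhere.\h

\section{Characterization, Error Estimates and Optimization}

\begin{Theorem}[characterization of continuous quasi-contractive evolutions]\label{main}
Let $C$ satisfy {\rm(H1)}, and let $\lm$ be continuous. For a family of sets $U(t,s)x\subset C(t)$, given for $0\le s\le t\le T$ and $x\in C(s)$, the following are equivalent.

{\bf(a)} The sets are nonempty and compact and satisfy {\rm(E1)--(E3)}.

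{\bf(b)} There are a frame $g$ of rate $\lm$, an increasing homeomorphism $\vartheta$ of $[0,T]$, and a mapping $F$ satisfying {\rm(H2)} and {\rm(H3)} relative to $\widetilde C$, such that the transformed family {\rm(\ref{trans})} is the reachable map of
\begin{equation}\label{spt}
dy\in F(y,t)\,dt-N(y;\widetilde C(t)).
\end{equation}
In this case the motions of $U$ are exactly the functions $x(t)=g_t(y(\vartheta(t)))$, where $y(\cdot)$ solves {\rm(\ref{spt})}. Any two frames in {\rm(b)} differ by a BV path of isometries. Once $g$ and $\vartheta$ are fixed, $F(\cdot,t)$ is unique for a.e.\ $t$.
\end{Theorem}
{\bf Proof.} Under (a), Theorems~\ref{rigid} and \ref{clock} make $\widetilde U$ regular. Then Theorem~\ref{rep} and Lemma~\ref{mot} give (b). Under (b), Theorem~\ref{dir}(i) gives (a) and the description of the motions. In particular, all motions are BV in any frame from (b). The uniqueness assertions thus follow from Theorems~\ref{rigid} and \ref{dir}(ii).\h

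One consequence is that there is no freedom in choosing boundary conditions.

\begin{Corollary}[the interior determines the boundary behavior]
Assume {\rm(H1)}. Let $U$ and $U'$ be evolutions of the same rate on $C$. Suppose that for every $(t_0,z)\in\O$ we have $U(t,s)x=U'(t,s)x$ whenever $s\le t$ are near $t_0$ and $x$ is near $z$. Then $U=U'$. Moreover, Moreau's process {\rm(\ref{sp})} with $F=\{0\}$ is the only evolution of rate $0$ on $C$ that agrees with the identity in this local sense.
\end{Corollary}
{\bf Proof.} A change of frame and time that makes $U$ regular also makes $U'$ regular, with the same function (\ref{H}). Theorem~\ref{rep} gives $U=U'$. In the second assertion the evolution is already regular and has $H=0$.\h

By Theorem~\ref{main}, the next result applies to every evolution once it is written in the coordinates (\ref{trans}).

\begin{Theorem}[error of the implicit Euler scheme]\label{err}
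Assume {\rm(H1)--(H3)}. Fix $x_0\in C(0)$ and $\rho\ge|x_0-c(0)|$. Let $\omega(h)$ be the common modulus of continuity of the solutions of {\rm(\ref{sp})} from $x_0$, so that $\omega(h)\to0$ as $h\downarrow0$. For a proper $(R,\ve)$-grid on $[0,T]$ put
$$
\eta:=2\sqrt{V(\omega(h)+\ve)}.
$$
Then for each solution from $x_0$ there is a trajectory of {\rm(\ref{ie})} from $x_0$ with $\max_j|y_j-x(t_j)|\le\eta$. Conversely, for each such discrete trajectory there is a solution from $x_0$ satisfying the same estimate.
\end{Theorem}
{\bf Proof.} The first assertion is (\ref{tr}). For the second, let $U$ be the reachable map. By Theorems~\ref{rep} and \ref{dir}, $F$ coincides with the generator (\ref{gen}) of $U$ for a.e.\ $t$.

Given a discrete trajectory, put $a_0:=x_0$, and let $a_j$ be a point of $U(t_j,t_{j-1})a_{j-1}$ nearest to $y_j$. These points lie on a solution from $x_0$. We apply Lemma~\ref{comp} on $I_j$ with $a=a_{j-1}$, the constant path $z=y_j$, and Lebesgue measure. For $q\in A(\tau)$ and $\xi=(y_j+q)/2$, the inclusion $w(\tau)\in F(y_j,\tau)$ and (\ref{sharp}) give
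$$
-H(\xi,y_j-q,\tau)\le\la w(\tau),q-y_j\ra\le\la w(\tau),a_{j-1}-y_j\ra+\omega(h)|w(\tau)|.
$$
Therefore
$$
\tfrac12|a_j-y_j|^2\le\tfrac12|a_{j-1}-y_j|^2+\Big\la\int_{I_j}w\,d\tau,\,a_{j-1}-y_j\Big\ra+\omega(h)\int_{I_j}|w|\,d\tau.
$$
On the other hand, $\dist(a_{j-1},D_j)\le\ve$, and so (\ref{ie}) gives
$$
\tfrac12|a_{j-1}-y_j|^2-\tfrac12|a_{j-1}-y_{j-1}|^2\le\la y_j-y_{j-1},y_j-a_{j-1}\ra\le\Big\la\int_{I_j}w\,d\tau,\,y_j-a_{j-1}\Big\ra+\ve|\zeta_j|.
$$
Adding these inequalities, summing over $j$ and using Lemma~\ref{apr}, we arrive at $|a_j-y_j|^2\le2V(\omega(h)+\ve)$.\h

\begin{Remark}[rates]{\rm
Suppose that $F$ is bounded on bounded subsets of $\O$, and that $\dist(x,C(\cdot))$ is H\"older continuous with exponent $\alpha\in(0,1]$ uniformly for bounded $x$. By (\ref{canc}) we can take $\th$ to be a fixed multiple of $h^\alpha$ in (\ref{Dj}) and (\ref{equi}). Then $\ve$ and $\omega(h)$ are $O(h^\alpha)$, and $\eta=O(h^{\alpha/2})$. For $\alpha=1$ this is the order $O(\sqrt h)$ known for ROSL inclusions \cite{df}.}
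\end{Remark}

Let $J$ be a continuous functional on $C([0,T];\R^n)$, for instance a Bolza cost $\ph_0(x(T))+\int_0^Tf(x(t),t)\,dt$ with continuous data. Let $\Omega\subset\R^n$ be closed. Problem $(P)$ is to minimize $J$ over the solutions of (\ref{sp}) with $x(0)=x_0$ and $x(T)\in\Omega$. Take proper grids with $h_k\to0$ and $\ve_k\to0$, where $h_k$ is the maximal step of the $k$th grid, and let $\eta_k$ be the corresponding bounds from Theorem~\ref{err}. Problem $(P_k)$ is to minimize $J$ over the trajectories of (\ref{ie}) from $x_0$ that end in $\Omega+\eta_k\B$. Endpoint constraints are enlarged in the same manner in \cite{mt}.

\begin{Corollary}[convergence of discrete optimal solutions]
Assume {\rm(H1)--(H3)}, and let $(P)$ be feasible. Then $(P)$ and all $(P_k)$ have optimal solutions, and $\min(P_k)\to\min(P)$. Every sequence of optimal solutions to $(P_k)$ has a subsequence that converges uniformly to an optimal solution of $(P)$.
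\end{Corollary}
{\bf Proof.} The feasible set of $(P)$ is compact. That of $(P_k)$ is compact by the closed graph argument in Lemma~\ref{track}. Theorem~\ref{err} approximates an optimal solution of $(P)$ uniformly by feasible trajectories of $(P_k)$. Thus $(P_k)$ is solvable and $\limsup\min(P_k)\le\min(P)$. By the same theorem, each trajectory of $(P_k)$ lies within $\eta_k+\omega(h_k)$ of the compact set of solutions. Hence any sequence of discrete optimal solutions has a uniformly convergent subsequence, whose limit is feasible for $(P)$. Continuity of $J$ completes the proof.\h

\begin{Example}[role of the frame, the time scale and the axioms]{\rm
In all cases $C(t)\equiv\R^n$.

{\bf(i)} For $U(t,s)=g_t\circ g_s^{-1}$, the frame in Theorem~\ref{main} must agree with $g$ up to a BV path. So every continuous path of similarities can occur, and the frame cannot be omitted.

{\bf(ii)} Let $n=1$, let $\gamma$ be the Cantor function, and put $U(t,s)x:=x+[0,\gamma(t)-\gamma(s)]$. Isometries preserve the diameters of these sets, and $\gamma$ is not Lipschitz. So no frame makes $U$ regular without a change of time.

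{\bf(iii)} The additive form of the exponent in (E2) is essential. Given $\alpha<1$, take an $\alpha$-H\"older function $W$ of infinite variation. In the plane put $\Psi_t:={\rm diag}(e^{W(t)},1)$ and $U(t,s):=\Psi_t\Psi_s^{-1}$. Then (E1) and (E3) hold, and the Lipschitz constants are at most $\exp(K|t-s|^\alpha)$. The motions $\Psi_te_1$ and $\Psi_te_2$ have distances from the motion $0$ whose ratio is $e^{W(t)}$. Similarities preserve this ratio, so no frame makes all three motions BV.

{\bf(iv)} The family $U(t,s)x:=\B$ for $t>s$ satisfies (E1) and (E2) with $\lm=0$. Every function with values in $\B$ is a motion. So (E3) cannot be dropped from Theorem~\ref{rigid}.}
\end{Example}

\section{Concluding Remarks}

On continuously moving convex sets with nonempty interior in $\R^n$, the estimate (E2) has turned out to characterize ROSL sweeping processes among continuous evolutions, up to a change of frame and time. In these coordinates the implicit Euler scheme (\ref{ie}) approximates every such system. This removes the uniform boundedness restriction of \cite{mt} as far as uniform convergence is concerned.

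We have not proved convergence of velocities, and we have not derived necessary optimality conditions. Both questions can now be posed for the single model (\ref{sp}) without loss of generality within this class. It also remains to be seen what replaces Theorem~\ref{main} for evolutions with jumps, for non-Euclidean norms, and on Riemannian manifolds. In the last two settings one may expect the isometry group of the space to supply the frames.

{\small
\begin{thebibliography}{99}
\bibitem{ben} Ph. B\'enilan, {\em \'Equations d'\'evolution dans un espace de Banach quelconque et applications}, Th\`ese, Orsay, 1972.
\bibitem{br} W.-J. Beyn and J. Rieger, The implicit Euler scheme for one-sided Lipschitz differential inclusions, {\em Discrete Contin. Dyn. Syst. Ser. B} {\bf 14} (2010), 409--428.
\bibitem{bre} H. Brezis, {\em Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.
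\bibitem{cs} T. H. Cao and H. Saoud, Convergence and stability of a catching-up algorithm for differential inclusions with maximally monotone operators, arXiv:2604.10774 (2026).
\bibitem{cep} E. C\'epa, Probl\`eme de Skorohod multivoque, {\em Ann. Probab.} {\bf 26} (1998), 500--532.
\bibitem{cp69} M. G. Crandall and A. Pazy, Semi-groups of nonlinear contractions and dissipative sets, {\em J. Funct. Anal.} {\bf 3} (1969), 376--418.
\bibitem{cp72} M. G. Crandall and A. Pazy, Nonlinear evolution equations in Banach spaces, {\em Israel J. Math.} {\bf 11} (1972), 57--94.
\bibitem{dei} K. Deimling, {\em Multivalued Differential Equations}, De Gruyter, Berlin, 1992.
\bibitem{d91} T. Donchev, Functional differential inclusions with monotone right-hand side, {\em Nonlinear Anal.} {\bf 16} (1991).
\bibitem{df} T. Donchev and E. Farkhi, Stability and Euler approximation of one-sided Lipschitz differential inclusions, {\em SIAM J. Control Optim.} {\bf 36} (1998), 780--796.
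\bibitem{jnv} A. Jourani, D. Narv\'aez and E. Vilches, A Filippov theorem for Volterra sweeping processes with one-sided Lipschitz perturbation, arXiv:2609.14456 (2026).
\bibitem{kom} Y. K\=omura, Differentiability of nonlinear semigroups, {\em J. Math. Soc. Japan} {\bf 21} (1969), 375--402.
\bibitem{ks} N. N. Krasovskii and A. I. Subbotin, {\em Game-Theoretical Control Problems}, Springer, New York, 1988.
\bibitem{mm} M. D. P. Monteiro Marques, {\em Differential Inclusions in Nonsmooth Mechanical Problems}, Birkh\"auser, Basel, 1993.
\bibitem{mt} B. S. Mordukhovich and Y. Tian, Implicit Euler approximation and optimization of one-sided Lipschitzian differential inclusions, arXiv:1410.2207 (2014).
\bibitem{mor} J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, {\em J. Differential Equations} {\bf 26} (1977), 347--374.
\bibitem{rw} R. T. Rockafellar and R. J-B. Wets, {\em Variational Analysis}, Springer, Berlin, 1998.
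\bibitem{rox} E. Roxin, Stability in general control systems, {\em J. Differential Equations} {\bf 1} (1965), 115--150.
\bibitem{tan} H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, {\em Hiroshima Math. J.} {\bf 9} (1979), 163--177.
\bibitem{wol} P. R. Wolenski, The exponential formula for the reachable set of a Lipschitz differential inclusion, {\em SIAM J. Control Optim.} {\bf 28} (1990), 1148--1161.
\end{thebibliography}}
\end{document}
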